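# Undecidability of Uniqueness for Tensor Decompositions with Block-Toeplitz Matrix Factors of Unknown Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blind identification of convolutive mixtures leads to polyadic decompositions with banded block-Toeplitz matrix factors. We show that, when the bandwidth of competing decompositions is not bounded, no algorithm decides whether such a decomposition of a third-order tensor is unique. First, we associate with every Diophantine equation a tensor and an integer $R$ such that the decompositions with $R$ Toeplitz terms correspond one-to-one to the integer solutions. Second, we deduce that uniqueness is undecidable within a single one-parameter family of minimal decompositions, with fixed block size, number of terms and bandwidth. Third, we treat symmetric tensors and show that, for third-order cumulants, neither the minimal number of sources nor the identifiability of a given source can be computed. The results concern exact decompositions of specially constructed tensors with a large block size. They hold for finite and for exponentially decaying impulse responses, real or complex.

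*Keywords:* Tensors, Polyadic decomposition, Uniqueness, Banded matrices, Toeplitz matrices, Blind identification, Hilbert's tenth problem.

## 1. Introduction

Decompositions with banded Toeplitz or Hankel factors are a standard tool for identifying convolutive mixtures from cumulants [4], [15], [16]. Each source contributes one structured block to every factor, and the bandwidth of this block is the length of its filter. The filters can be identified only if the decomposition is unique.

Sørensen and Comon [12] showed that a known band pattern can guarantee uniqueness and reduce the computation to linear algebra and rank-1 approximations. Further conditions for convolutive models were obtained in [13] and [16]. Like Kruskal's condition [7] for unstructured factors, these conditions are sufficient, and they are formulated for a prescribed structure. In a blind problem, however, the filter length is unknown. It cannot be read from the cumulants either, since different sources may cancel at large lags. One would therefore like a necessary and sufficient test for uniqueness that needs no bound on the length.

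In this paper we prove that no such test exists for third-order tensors with block-Toeplitz factors. The set of decompositions with a given number of terms can be a copy of the set of integer solutions of any Diophantine equation (theorem 5.1). Hence uniqueness is undecidable, and the bandwidth of a second decomposition has no computable bound (corollary 5.2). Theorem 5.1 concerns three different factors, as in the cross-cumulant of three sensor arrays. For three equal factors we prove that the minimal number of sources and the identifiability of one given source are not computable (theorem 6.1). The tensors have many channels and are not generic, so there is no conflict with generic uniqueness results such as [1].

The closest earlier work concerns unstructured tensors. Their rank is NP-hard to compute [5], and is as hard as solving polynomial equations over the ring of scalars [10], [11]. In particular, Shitov [11] showed that rank over $\mathbb Z$ is undecidable. Over $\mathbb R$ or $\mathbb C$, both rank and uniqueness are decidable by quantifier elimination [14], and this remains true for Toeplitz factors of prescribed bandwidth. Undecidability caused by translation invariance is known for the positivity of matrix product operators [2].

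We borrow two ideas. One is to adjoin rank-1 slices to a tensor and remove them by substitution [5], [6], in all three modes as in [11]. The other is to represent an integer as an exponent and read it from a congruence, as in the work of Denef [3] and Pappas [9] on polynomial rings. Substitution introduces denominators, which destroy such congruences. The main new tool is a family of slices for which the denominators can be controlled.

Section 2 fixes the notation, and section 3 constructs these slices. Section 4 associates a tensor with a Diophantine system. Sections 5 and 6 give the results for general and symmetric decompositions, and section 7 concludes.

## 2. Notation

The symbol $\otimes$ denotes the outer product, and $d^2=d\otimes d$ for a constant vector $d$. The coordinate functional of a basis vector $e$ is $e^*$. The component of $a$ in a coordinate subspace $U$ is $a^U$.

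Let $\mathcal H$ be the ring of functions that are holomorphic near the unit circle, and let $\mathcal M$ be its field of fractions. A *filter* is a vector $a(x)=\sum_\tau a[\tau]x^\tau\in\mathcal H^I$. Equivalently, its impulse response $a[\tau]$ decays exponentially. It has finite impulse response (FIR) if its entries are Laurent polynomials. A *monomial* is a function $\kappa x^\nu$ with $\kappa\neq0$ and $\nu\in\mathbb Z$.

Throughout, the variables $x,y,z$ satisfy
$$xyz=1.$$
Let $\mathbb F$ be the field of meromorphic functions of $(y,z)$ near the torus $|y|=|z|=1$. It contains three copies $\mathcal M_x,\mathcal M_y,\mathcal M_z$ of $\mathcal M$. In a product $a\otimes b\otimes c$, the factors are evaluated at $x$, $y$ and $z$, respectively. We write
$$[h]=h\otimes h\otimes h,\qquad \langle w;p\rangle=w\otimes p\otimes p+p\otimes w\otimes p+p\otimes p\otimes w .$$

**Lemma 2.1.** *Let $h_1,h_2,h_3\in\mathcal M$.*

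*(i) If $h_1(x)=h_2(y)h_3(z)\ne0$, then $h_2$ and $h_3$ are monomials with the same exponent.*

*(ii) If $h_1(x)+h_2(y)+h_3(z)=0$, then all three functions are constant.*

**Proof.** The operator $y\partial_y-z\partial_z$ annihilates functions of $x$. In case (i) it gives $yh_2'/h_2=zh_3'/h_3$, so both sides equal a constant $\nu$. This constant is an integer because $h_2$ is single-valued. In case (ii) it shows that $yh_2'=zh_3'$ is a constant, which is zero because the logarithm is not single-valued. ∎

### 2.1. Polyadic Decompositions with Toeplitz Matrix Factors

Consider the tensor with $I\times I\times I$ blocks
$$\mathcal T[t_1,t_2,t_3]=\sum_{r=1}^R\sum_{\tau\in\mathbb Z}a_r[t_1-\tau]\otimes b_r[t_2-\tau]\otimes c_r[t_3-\tau],\qquad t_1,t_2,t_3\in\mathbb Z .$$
Each matrix factor consists of $R$ block-Toeplitz matrices, whose columns are the shifts of a filter. They are banded when the filters are FIR, and the tensor is then specified by finitely many numbers. In terms of $\mathcal T=\sum\mathcal T[t_1,t_2,0]x^{t_1}y^{t_2}$, the decomposition reads
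$$\mathcal T=\sum_{r=1}^R a_r(x)\otimes b_r(y)\otimes c_r(z).\tag{1}$$

Two decompositions are regarded as equal if they have the same terms up to order. By lemma 2.1, a nonzero term determines its filters up to scaling and a common delay. We call (1) *minimal* if no decomposition has fewer terms, and *unique* if no other decomposition has at most $R$ terms. The *bandwidth* of an FIR decomposition is the least $L$ such that, after delaying the terms, all filters are polynomials of degree less than $L$.

### 2.2. Diophantine Systems

We consider the integer solutions $s=(s_1,\dots,s_N)$ of systems
$$\sum_{j=1}^N\left(\alpha_{ij}s_j+\beta_{ij}s_j^2\right)=\gamma_i,\qquad i\in[1,M],\tag{2}$$
in which every column of $(\beta_{ij})$ is nonzero. Complex coefficients are allowed.

Every polynomial system can be brought to this form. Build its monomials by successive products, and express each product $s''=ss'$ by
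$$s'''-s-s'=0,\qquad (s''')^2-s^2-(s')^2-2s''=0 .$$
The original equations then become linear. Finally, duplicate each unknown $s$ by adding $\tilde s-s=0$ and $\tilde s^2-s^2=0$. The integer solutions of the old and new systems are in bijection, and no constant terms are created.

We will use the Davis–Putnam–Robinson–Matiyasevich theorem [8]. For every recursively enumerable set $\Omega\subseteq\mathbb N$, there is an integer polynomial $F$ such that, for $t\in\mathbb Z$,
$$t\in\Omega\iff F(t,s)=0\text{ for some integer vector }s.\tag{3}$$

## 3. Rank-1 Matrices in a Space of Banded Matrices

In this section we construct rank-1 matrices $P_1,\dots,P_k$ whose span contains prescribed matrices $d^2$, but only with coefficients that have poles of prescribed order. We then show that a spanning set of rank-1 matrices with few extra elements must contain many of the $P_i$.

### 3.1. Chains

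Fix $G\geq2$ and put
$$m_g=2^{g-1},\qquad m=2^G,\qquad \delta=x^m-1,\qquad \theta=\prod_{g=1}^G(1+x^{m_g})=\frac{\delta}{x-1}.$$
Let $\mathcal D$ be a finite set of rational vectors in a coordinate space $W_0$, such that the matrices $d^2$, $d\in\mathcal D$, are linearly independent. We call these vectors *anchors*. Each has a prescribed integer *order* $\varepsilon=\varepsilon(d)\ge1$.

To each anchor we attach a *chain* of planes. It consists of *junctions* $A_0,\dots,A_G$ and *bridges* $B_{g,l}$, where $g\in[1,G]$ and $l\in[0,\varepsilon]$. Each plane $C$ has a basis $\ell_1(C),\ell_2(C)$. We identify $\ell_1(A_0)$ with $d$. All the other basis vectors are new coordinates, called *private*. Each plane also has the second basis
$$\ell_1'=(3\ell_1+4\ell_2)/5,\qquad \ell_2'=(4\ell_1-3\ell_2)/5 .$$
The matrices that are diagonal in both bases are the multiples of
$$\mathbf 1_C=\ell_1^2+\ell_2^2=(\ell_1')^2+(\ell_2')^2 .$$

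*Stage* $g$ consists of the arcs $A_{g-1}\to B_{g,l}\to A_g$. Each of the two arcs $C\to C'$ that meet $B_{g,l}$ carries four filters
$$q_{g,l}(x)\left(\ell_j'(C)\pm\ell_j(C')\right),\quad j=1,2,\qquad\text{where}\quad q_{g,l}=(1+x^{m_g})^l(1-x^{m_g})^{\varepsilon-l}.$$
The chain also has three *terminal* filters, $\ell_2(A_0)$, $\ell_1'(A_G)$ and $\ell_2'(A_G)$.

Let $p_1,\dots,p_k$ be the filters of all chains, and let $d(i)$ be the anchor of $p_i$. Each $p_i$ is a scalar polynomial times a constant vector with a nonzero private component. Put
$$P_i=p_i(y)\otimes p_i(z),\qquad \mathcal L=\sum_i\mathcal M_xP_i .$$
For $g\geq1$, *layer* $g$ consists of the coordinates of $A_g$ and of the $B_{g,l}$ in all chains. Layer $0$ consists of the remaining coordinates. The matrices in $\mathcal L$ are symmetric, and block tridiagonal with respect to the layers.

Let $\rho_\pm=(1\pm y^{m_g})(1\pm z^{m_g})$ and $\pi_{g,l}=q_{g,l}(y)q_{g,l}(z)=\rho_+^l\rho_-^{\varepsilon-l}$. Then
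$$\sum_l\binom{\varepsilon}{l}\pi_{g,l}=(\rho_++\rho_-)^\varepsilon=2^\varepsilon(1+x^{-m_g})^\varepsilon.\tag{4}$$
On a curve $x=\xi$ with $\xi^{m_g}\ne-1$, the sum $\rho_++\rho_-$ is a nonzero constant, while $\rho_+$ is not constant. Hence $\rho_+/\rho_-$ is not constant, and $\pi_{g,0},\dots,\pi_{g,\varepsilon}$ are linearly independent on this curve. In particular, they are independent over $\mathcal M_x$.

Consider $S=\sum\lambda_iP_i\in\mathcal L$. For an arc $C\to C'$, let $\sigma_j$ and $\eta_j$ be the sum and the difference of the coefficients of its two filters with index $j$. With $\pi=\pi_{g,l}$, the arc contributes
$$\pi\sum_j\sigma_j\,\ell_j'(C)^2,\qquad \pi\sum_j\sigma_j\,\ell_j(C')^2,\qquad \pi\sum_j\eta_j\,\ell_j'(C)\otimes\ell_j(C')\tag{5}$$
to the blocks $CC$, $C'C'$ and $CC'$, respectively.

Suppose that the rows of $S$ in $B_{g,l}$ vanish. Then $\eta_1=\eta_2=0$ on both arcs. The two arcs use different bases of the bridge, so $\sigma_1=\sigma_2=\tau_{g,l}$ on the incoming arc and $\sigma_1=\sigma_2=-\tau_{g,l}$ on the outgoing arc, for some $\tau_{g,l}\in\mathcal M_x$. Together they contribute $\tau_{g,l}\pi_{g,l}(\mathbf 1_{A_{g-1}}-\mathbf 1_{A_g})$. If this holds for all bridges of stage $g$ in a chain, then this stage contributes
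$$\varphi_g\,(\mathbf 1_{A_{g-1}}-\mathbf 1_{A_g}),\qquad \varphi_g=\sum_l\tau_{g,l}\pi_{g,l}.\tag{6}$$
The function $\varphi_g$ then determines all coefficients in this stage of the chain.

**Lemma 3.1.** *(i) If $S\in\mathcal L$ vanishes in all entries with two private indices, then $S=\sum_d\omega_d\,d^2$ with $\omega_d\in\mathcal M_x$.*

*(ii) The $P_i$ are linearly independent over $\mathcal M_x$. If $\zeta^{m_g}=-1$, then every relation with constant coefficients among their restrictions to $x=\zeta$ involves only filters of stage $g$.*

*(iii) We have $d^2=\sum_{d(i)=d}\mu_iP_i$, where $\mu_i=\pm1$ for terminal filters, and $\mu_i$ is a nonzero rational multiple of $(1+x^{-m_g})^{-\varepsilon(d)}$ in stage $g$.*

**Proof.** In (i), all $\eta_j$ vanish by (5). For arcs leaving $A_0$, this follows from the private row $\ell_2(A_0)$. Hence (6) applies to every stage. The blocks at $A_1,\dots,A_{G-1}$ give $\varphi_1=\dots=\varphi_G$. Call this function $\omega_d$. The private entries at $A_0$ and $A_G$ show that the terminal coefficients are $-\omega_d,\omega_d,\omega_d$. Thus $\omega_d\in\mathcal M_x$, and the chain contributes $\omega_dd^2$.

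If $S=0$, then all $\omega_d$ vanish. So do the terminal coefficients, and so do the $\tau_{g,l}$ in every stage whose $\pi_{g,l}$ are independent. The same argument applies on the curve $x=\zeta$, which proves (ii). For (iii), take $\omega_d=1$ and obtain the $\tau_{g,l}$ from (4). ∎

For a root $\zeta$ of $\theta$, let $\mathcal O\subset\mathcal M_x$ be the discrete valuation ring of functions with no pole at $\zeta$. Put $\mathcal P=\sum_i\mathcal OP_i$. The coefficient of $P_i$ in $\sum\omega_dd^2$ is $\mu_i\omega_{d(i)}$, so that
$$\sum_d\omega_dd^2\in\mathcal P\iff \omega_d\in(x-\zeta)^{\varepsilon(d)}\mathcal O\ \text{ for all }d,\tag{7}$$
$$\sum_d\omega_dd^2\in\sum_i\mathcal HP_i\iff\omega_d\in\theta^{\varepsilon(d)}\mathcal H\ \text{ for all }d.\tag{8}$$

### 3.2. Spanning Sets of Rank-1 Matrices

In this subsection, $b$ and $c$ denote vectors with entries in $\mathcal M$.

**Lemma 3.2.** *Let $S\in\mathcal L$, and let $Q=b(y)\otimes c(z)$ have a nonzero private row or column. Assume one of the following.*

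*(a) $Q$ and $S$ have the same private rows and columns.*

*(b) $Q$ is supported in layers $2,\dots,G-1$, and $Q$ and $S$ have the same rows and columns in all layers at distance at most one from this support.*

*Then $Q$ is a monomial multiple of some $P_i$.*

**Proof.** Since $S$ is symmetric, a nonzero private row of $Q$ equals the corresponding column $s$. Hence $Q$ is an $\mathbb F$-multiple of $s\otimes s$, and $s$ lies in the planes of one chain. Any two planes in which $s$ has nonzero components are joined by an arc. The graph of arcs is bipartite, so $s$ lies in $A\oplus B$ for a junction $A$ and an adjacent bridge $B$.

Assume first that $s^B\neq0$. Let $A'$ be the other junction adjacent to $B$. The other bridges of this stage have zero rows, so they contribute multiples of the identity at $A$ and $A'$. At each of these two junctions, the contributions from outside the stage are diagonal in the basis that this stage does not use. The off-diagonal entry at $A'$ in that basis is zero. By (5), the arc between $B$ and $A'$ therefore has $\sigma_1=\sigma_2$, and it contributes a multiple $\psi\mathbf 1_B$ at $B$.

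Now let $\sigma_j,\eta_j$ refer to the arc between $A$ and $B$. Let $g_j$ and $g_j'$ be the bases that this arc uses in $A$ and $B$. Then
$$Q_{BB}=\sum_j(\psi+\pi\sigma_j)(g_j')^2,\qquad Q_{AB}=\pi\sum_j\eta_j\,g_j\otimes g_j',\qquad Q_{AA}=\pi\sum_j\sigma_jg_j^2+D,$$
where $D$ is diagonal in the other basis of $A$. For $A=A_0$, the matrix $D$ also absorbs the coefficient of $d^2$, on which nothing was assumed.

Since $Q_{BB}$ has rank one, we may assume that $\psi+\pi\sigma_2=0$. Then $s^B$ is a multiple of $g_1'$. The block $Q_{AB}$ shows that $\eta_2=0$ and that $s^A$ is a multiple of $g_1$. Thus $Q_{AA}-\pi(\sigma_1-\sigma_2)g_1^2$ is a multiple of $g_1^2$. It is also diagonal in the other basis, so it is zero. The rank condition now gives $\eta_1=\pm(\sigma_1-\sigma_2)$, and $Q=(\sigma_1-\sigma_2)P_i$ for a filter on this arc.

Assume next that $s^B=0$. All bridges adjacent to $A$ then contribute multiples of $\mathbf 1_A$. Since $Q$ has rank one, $A$ is $A_0$ or $A_G$, and we are in case (a). If $A=A_G$, then $Q$ is diagonal in the basis $\ell_j'$, and its diagonal entries differ by an element of $\mathcal M_x$. If $A=A_0$, then $Q=(\varphi_1+\lambda)\ell_2^2$, where $\lambda$ is a terminal coefficient. Here $\varphi_1=\dots=\varphi_G$ equals a terminal coefficient at $A_G$. In both situations $Q\in\mathcal M_xP_i$ for a terminal filter.

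In every case the multiplier is a monomial by lemma 2.1. ∎

It follows that every nonzero matrix $b(y)\otimes c(z)$ in $\mathcal L$ satisfies
$$b=\kappa y^\nu p(y),\qquad c=\kappa'z^\nu p(z),\qquad p\in\{p_1,\dots,p_k\}\ \text{ or }\ p\in W_0\text{ constant}.\tag{9}$$
Indeed, if lemma 3.2 does not apply, then the matrix is symmetric with entries in $\mathcal M_x$ by lemma 3.1(i), and lemma 2.1 applies to its nonzero entries.

**Lemma 3.3.** *Let $G\geq(12n+1)(4|\mathcal D|+8)$. Assume that the $\mathcal M_x$-span of $k+n$ matrices $Q_r=b_r(y)\otimes c_r(z)$ contains $\mathcal L$. Then there is a $g$ such that every $P_i$ of stage $g$, in every chain, is a monomial multiple of some $Q_r$.*

**Proof.** Choose at most $n$ of the $Q_r$ that form a basis of their span modulo $\mathcal L$. Let $Y$ be the $\mathbb F$-span of their factors, so that $\dim Y\le2n$. Expanding in this basis gives $Q_r-S_r\in Y\otimes Y$, where the matrices $S_r\in\mathcal L$ span $\mathcal L$.

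Call a vector *short* if it is supported in at most six layers. The short vectors of $Y$ span a space with a basis of at most $2n$ short vectors. They are therefore all supported in one set $\Delta$ of at most $12n$ layers. Add layers $0$ and $G$ to $\Delta$. By the bound on $G$, there is an interval $J$ of $4|\mathcal D|+1$ layers at distance at least four from $\Delta$.

Suppose that $S_r$ has a nonzero column $s$ with index in a layer of $J$. Its support is at distance at least three from $\Delta$, so $s\notin Y$. All columns of $S_r$ lie in $Y+\mathbb Fb_r$. Each is therefore a multiple of $s$ plus a short vector of $Y$. Since a column occupies at most three consecutive layers, one of these two parts is zero. As $S_r$ is symmetric and block tridiagonal, we obtain
$$S_r=\lambda\,s\otimes s+S',\qquad\lambda\ne0,$$
where $S'\in Y\otimes Y$ is supported in $\Delta\times\Delta$.

Thus $b_r\otimes c_r-\lambda s\otimes s\in Y\otimes Y$. Take a functional $\chi$ with $\chi(Y)=0$ and $\chi(s)=1$. Applying it on the left, on the right and on both sides gives
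$$\chi(b_r)c_r=\lambda s,\qquad\chi(c_r)b_r=\lambda s,\qquad\chi(b_r)\chi(c_r)=\lambda .$$
Hence $Q_r=\lambda s\otimes s$. By lemma 3.2(b), $Q_r$ is a monomial multiple of some $P_i$, and so $S_r=Q_r$.

Consequently, $\mathcal L$ is spanned by the $P_i$ that occur among the $Q_r$, together with matrices whose rows vanish in the layers of $J$. For such a matrix, (6) applies to all $g\in J$, and $\varphi_g$ does not depend on $g\in J$. Its coefficients in these stages thus depend linearly on the $\tau_{g,l}$ of a single stage. There are $\sum_d(\varepsilon(d)+1)$ of these, so at most this many $P_i$ of the stages in $J$ fail to occur.

This count needs one more hypothesis: **we assume, in this lemma and in the rest of the paper, that all orders satisfy $\varepsilon(d)\le3$.** Then at most $4|\mathcal D|<|J|$ of these $P_i$ fail to occur, and some stage occurs in full. ∎

## 4. Tensors Associated with a Diophantine System

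Subsection 4.1 constructs a tensor from the system (2), and a decomposition from each solution. Subsection 4.2 recovers a solution from an arbitrary decomposition.

### 4.1. From Solutions to Decompositions

Put $n=2N$. Take basis vectors $u_0,\dots,u_n$, $v_1,\dots,v_n$ and $f_1,\dots,f_{M+N}$. The anchors are
$$u_0\ \text{ of order }3,\qquad u_r+u_0,\ \ u_r-u_0,\ \ v_r\ \text{ of order }1,\quad r\in[1,n].$$
Note that
$$u_r^2=\tfrac12(u_r+u_0)^2+\tfrac12(u_r-u_0)^2-u_0^2.\tag{10}$$

Choose $G$ as in lemma 3.3, and attach three families of chains to these anchors, with filters $p_i$, $p_i'$ and $p_i''$. In the *separated* version, the families have disjoint sets of private coordinates. In the *symmetric* version, they coincide. This section applies to both versions. When section 3 is applied to one family, all coordinates that are not private to it are included in $W_0$.

Let $U$ be spanned by the $u_r$ and the private coordinates of the chains anchored in their span. Let $V$ be spanned by the $v_r$, the $f_i$ and the remaining private coordinates. Let $E$ have a new basis $e_1,\dots,e_k$, and put $\mathbb C^I=U\oplus V\oplus E$.

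Define the polynomial matrix $\Phi(x)$ by
$$\Phi v_j=\delta^2v_j+\sum_{i=1}^M(\alpha_{ij}\delta+\beta_{ij})f_i+\delta f_{M+j},$$
$$\Phi v_{N+j}=\delta^2v_{N+j}+\sum_{i=1}^M\beta_{ij}f_i+\delta f_{M+j},\qquad j\in[1,N],$$
and let it fix all other basis vectors. It is invertible over $\mathcal M$. Since the columns of $(\beta_{ij})$ are nonzero, no $\Phi v_r$ vanishes at a root of $\theta$.

For three lists $w,w',w''$ of $k$ vectors, write
$$\mathcal A(w,w',w'')=\sum_iw_i\otimes p_i\otimes p_i+\sum_ip_i'\otimes w_i'\otimes p_i'+\sum_ip_i''\otimes p_i''\otimes w_i'' .$$
With $f_0=\delta^2\sum_{i\le M}\gamma_if_i$, we set
$$\mathcal T_0=\sum_{r=1}^n[u_r+v_r]-\langle f_0;u_0\rangle,\qquad\mathcal T'=\mathcal T_0+\mathcal A(e,e,e),$$
$$\mathcal T=\big(\Phi(x)\otimes\Phi(y)\otimes\Phi(z)\big)\mathcal T',\qquad R=3k+n.\tag{11}$$
Call $a\in\mathcal M^I$ *admissible* if $\Phi a\in\mathcal H^I$. Decompositions of $\mathcal T$ correspond one-to-one to decompositions of $\mathcal T'$ with admissible factors, and we work with the latter.

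For $\nu\in\mathbb Z^n$, put $X_r=x^{m\nu_r}$ and $h_r=u_r+X_rv_r$. Since $xyz=1$,
$$[h_r]=[u_r]+[v_r]+\langle X_rv_r;u_r\rangle+\langle X_r^{-1}u_r;v_r\rangle .$$
Together with (10), this gives $\mathcal T_0-\sum_r[h_r]=\sum_d\langle\omega_d;d\rangle$, where
$$\omega_{v_r}=(1-X_r^{-1})u_r,\qquad\omega_{u_r\pm u_0}=\tfrac12(1-X_r)v_r,\qquad\omega_{u_0}=\sum_r(X_r-1)v_r-f_0 .$$

**Lemma 4.1.** *The vector $\Phi\omega_d$ is divisible by $\theta^{\varepsilon(d)}$ for every anchor $d$ if and only if $\nu=(s,-s)$ for an integer solution $s$ of (2).*

**Proof.** We have $X_r=(1+\delta)^{\nu_r}\equiv1+\nu_r\delta$ modulo $\delta^2$. The conditions of order one therefore always hold, and the $v_r$-coordinates of $\Phi\omega_{u_0}$ are divisible by $\delta^3$.

Modulo $\delta^3$, the $f_{M+j}$-coordinate of $\Phi\omega_{u_0}$ is $(\nu_j+\nu_{N+j})\delta^2$. It is divisible by $\theta^3$ for all $j$ exactly when $\nu=(s,-s)$. In that case
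$$X_j+X_{N+j}-2=(X_j-1)^2/X_j\equiv s_j^2\delta^2\pmod{\delta^3}.$$
For $i\le M$, the $f_i$-coordinate is then congruent to $\big(\sum_j(\alpha_{ij}s_j+\beta_{ij}s_j^2)-\gamma_i\big)\delta^2$. ∎

For a solution $s$, put $w_i=\mu_i\omega_{d(i)}$. By lemmas 3.1 and 4.1, the vectors $\Phi w_i$ are Laurent polynomials, and
$$\mathcal T'=\sum_{r=1}^n[h_r]+\mathcal A(e+w,e+w,e+w).\tag{12}$$
This gives an FIR decomposition of $\mathcal T$ with $R$ terms. Its coefficients are rational (respectively real) if those of (2) are.

### 4.2. From Decompositions to Solutions

Let $\mathcal T'=\sum_{r=1}^Ra_r\otimes b_r\otimes c_r$ with admissible factors. We allow zero terms, so that shorter decompositions are included.

A *pivot set* for mode $j$ is a set $J_j$ of $k$ terms whose factors in mode $j$ have linearly independent $E$-components over $\mathcal M$. Let $\Pi_j$ be the projection onto $U\oplus V$ along the span of these factors. Its entries are meromorphic in the variable of mode $j$.

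The slices $e_i^*$ of $\mathcal T'$ in mode 3 are the matrices $p_i''(x)\otimes p_i''(y)$, which are independent over $\mathcal M_z$. Hence a pivot set $J_3$ exists. Applying $\Pi_3$ removes the terms in $J_3$ and preserves the slices $e_i^*$ in mode 2. Hence there is also a pivot set $J_2$ disjoint from $J_3$.

**Lemma 4.2.** *Let $J_2$ and $J_3$ be any disjoint pivot sets for modes 2 and 3. After scaling and delaying, the other terms split into two sets.*

*(i) A pivot set $J_1$ for mode 1, which has for each $i\in[1,k]$ one term with $a_r^E=e_i$ and $\Pi_2b_r=\Pi_3c_r=p_i$.*

*(ii) A set $J_0$ of $n$ terms, which can be numbered $1,\dots,n$ so that*
$$a_r=\kappa_1x^\nu u_r+\kappa_0v_r,\qquad\Pi_2b_r=\kappa_2y^\nu u_r+v_r,\qquad\Pi_3c_r=\kappa_3z^\nu u_r+v_r.\tag{13}$$
*The integer $\nu$ and the nonzero constants $\kappa_0,\dots,\kappa_3$ depend on $r$.*

*The same holds when the modes and the three families are permuted.*

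**Proof.** Write $\tilde b_r=\Pi_2b_r$, $\tilde c_r=\Pi_3c_r$ and $Q_r=\tilde b_r(y)\otimes\tilde c_r(z)$ for the $k+n$ other terms. With $w_i'=\Pi_2e_i$ and $w_i''=\Pi_3e_i$, we have
$$\mathcal T_0+\mathcal A(e,w',w'')=\sum_ra_r\otimes Q_r,\qquad\text{and hence}\qquad P_i=\sum_re_i^*(a_r)Q_r.\tag{14}$$
The coefficients $e_i^*(a_r)$ belong to $\mathcal H$.

*Step 1: substitution without poles.* Take $g$ from lemma 3.3, and fix $\zeta$ with $\zeta^{m_g}=-1$. Write $P_i=\sum_rC_{ri}Q_r$ with $C_{ri}\in\mathcal O$. For filters of stage $g$, use the expression of $P_i$ as a monomial multiple of a single $Q_r$. For the other filters, use (14).

A vector in the kernel of $C(\zeta)$ gives a relation among the $P_i$ on the curve $x=\zeta$. By lemma 3.1(ii), it is supported in stage $g$. The corresponding columns of $C(\zeta)$ are nonzero multiples of distinct unit vectors, so the kernel is zero. Therefore $C$ has a $k\times k$ submatrix that is invertible over $\mathcal O$.

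Let $J_0$ index the other $n$ rows. Every $Q_r$ then lies in $\mathcal P+\sum_{r'\in J_0}\mathcal OQ_{r'}$. Substituting these expressions in (14) and discarding the $E$-components gives
$$\mathcal T_0+\mathcal A(w,w',w'')=\sum_{r\in J_0}\tilde a_r\otimes\tilde b_r\otimes\tilde c_r,\tag{15}$$
where $\Phi w_i$ and $\Phi\tilde a_r$ have entries in $\mathcal O$.

Every chain lies in $U$ or in $V$. So the blocks $UVV$ and $VUU$ of (15) involve only the first sum in $\mathcal A$. The blocks $UVU$ and $VUV$ involve only the second sum, and $UUV$ and $VVU$ only the third.

*Step 2: the $V$-components in modes 2 and 3.* Let $\mathcal N$ be the $\mathcal O$-module generated, modulo $\mathcal P$, by the $n$ matrices $\tilde b_r^V\otimes\tilde c_r^V$. Applying $u_r^*$ in mode 1 to the block $UVV$ shows that $\mathcal N$ contains the classes of $v_1^2,\dots,v_n^2$. By (7), these classes are annihilated by $x-\zeta$ and are linearly independent over $\mathbb C$.

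The module $\mathcal N$ is a direct sum of at most $n$ cyclic modules. Each nonzero torsion summand contributes one dimension to the kernel of $x-\zeta$, and a free summand contributes none. Hence $\mathcal N$ is a torsion module that needs $n$ generators. This means that every $\tilde b_r^V\otimes\tilde c_r^V$ lies in $\mathcal L$ but not in $\mathcal P$.

By (9) and lemma 3.1(i), each of these matrices is a rank-1 combination of $v_1^2,\dots,v_n^2$, and so is a monomial multiple of one of them. All of them occur, since the matrices generate $\mathcal N$. After renumbering, scaling and delaying, we may assume that
$$\tilde b_r^V=\tilde c_r^V=v_r.$$
The block $UVV$ and (7) now give $\tilde a_r^U(\zeta)=u_r$.

*Step 3: the other components.* Applying $v_r^*$ in mode 2 to the block $UVU$ shows that $\tilde a_r^U(x)\otimes\tilde c_r^U(z)$ lies in the $\mathcal M_y$-span of the $p_i'(x)\otimes p_i'(z)$. If $\tilde c_r^U\neq0$, then (9) applies with the variables permuted. The value $\tilde a_r^U(\zeta)=u_r$ excludes the filters $p_i'$, so
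$$\tilde a_r^U=\kappa_1x^\nu u_r,\qquad\tilde c_r^U=\kappa_3z^\nu u_r .$$
In the same way, if $\tilde b_r^U\ne0$, the block $UUV$ gives $\tilde a_r^U=\kappa_1x^\nu u_r$ and $\tilde b_r^U=\kappa_2y^\nu u_r$.

If $\tilde b_r^U\neq0$, apply $u_r^*$ in mode 2 to the block $VUV$. This shows that $\tilde a_r^V(x)\otimes v_r$ lies in the same $\mathcal M_y$-span as above. By (9), $\tilde a_r^V=\kappa_0v_r$ with a constant $\kappa_0$, possibly zero.

Now apply $\delta^2v_r^*$, which is a row of $\Phi$, in mode 1 to the block $VUU$. By what we have just shown, only term $r$ can contribute, so
$$\delta^2u_r^2-\delta^2v_r^*(\tilde a_r)\,\tilde b_r^U\otimes\tilde c_r^U\in\mathcal P .$$
Since $u_0$ has order three, (7) and (10) give $\delta^2u_r^2\notin\mathcal P$. Thus $\tilde b_r^U$, $\tilde c_r^U$ and $\kappa_0$ are nonzero. This proves (13), with $\tilde a_r$ in place of $a_r$.

*Step 4: the remaining terms.* For $r\in J_0$, the private rows and columns of $Q_r$ vanish. By step 1, every $Q_r$ therefore agrees with an element of $\mathcal L$ in its private rows and columns. By lemma 3.2(a), either these vanish, or $Q_r$ is a monomial multiple of some $P_i$.

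Suppose that some $P_i$ does not occur in this way. Then (14) gives a combination of $P_1,\dots,P_k$ with coefficients in $\mathcal H$, with coefficient $1$ at $P_i$, and with zero private rows. By lemma 3.1 and (8), we get $1=\mu_i\omega$ with $\omega\in\theta\mathcal H$. This is impossible, because $\mu_i$ has poles at the roots of at most one of the $G\geq2$ factors of $\theta$.

So the $k$ matrices $Q_r$ with $r\notin J_0$ are monomial multiples of $P_1,\dots,P_k$. We normalise the multipliers to $1$. The $UV$ blocks of the other $n$ matrices are nonzero multiples of $u_r\otimes v_r$, so all $k+n$ matrices are independent. Now (14) gives the $E$-components stated in (i), and $a_r^E=0$ for $r\in J_0$. Independence also shows that the substitution in step 1 did not alter the terms in $J_0$, so that $\tilde a_r=a_r$.

The last assertion of the lemma follows from the symmetry of the construction. ∎

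**Proposition 4.3.** *In either version, every decomposition of $\mathcal T'$ with admissible factors and at most $R$ terms has exactly $R$ nonzero terms. Among them are $[h_1],\dots,[h_n]$, with $\nu=(s,-s)$ for some integer solution $s$ of (2).*

**Proof.** Take $J_0,\dots,J_3$ as in lemma 4.2, which shows that no term is zero. Apply the lemma in mode 2 with the pivot sets $J_1$ and $J_3$. Exactly $k$ terms of $J_0\cup J_2$ have $b_r^E\ne0$, and these must be the terms of $J_2$. The same holds in mode 3. The terms of $J_0$ thus have no $E$-components, and (13) holds without the projections.

By part (i) of the lemma in each mode, the pivot factors are monomial multiples of $e_i+w_i$, $e_i+w_i'$ and $e_i+w_i''$, for some admissible $w_i,w_i',w_i''$ with values in $U\oplus V$. Applying all three projections gives
$$\mathcal T_0-\sum_{r\in J_0}a_r\otimes b_r\otimes c_r=\mathcal A(w,w',w'').\tag{16}$$

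We use (8) on the mixed blocks of (16), after applying $\Phi$ in the mode that carries $w$, $w'$ or $w''$. The blocks $UVV$, $VUV$ and $VVU$ show that $\theta$ divides $1-\kappa x^\nu$ for $\kappa=\kappa_1$, $\kappa_0\kappa_2$ and $\kappa_0\kappa_3$. Evaluate at a primitive $m$th root of unity and at its square. It follows that $m$ divides $\nu$ and that these three constants equal $1$.

In the block $VUU$, the coefficient of $(u_r+u_0)^2$ is $\frac12(1-\kappa_0\kappa_2\kappa_3x^{-\nu})v_r$. Since $\Phi v_r$ does not vanish at the roots of $\theta$, we get $\kappa_0\kappa_2\kappa_3=1$. Hence $\kappa_0=\kappa_1=\kappa_2=\kappa_3=1$, and term $r$ equals
$$[x^\nu u_r+v_r]=[u_r+x^{-\nu}v_r]=[h_r],\qquad \nu_r=-\nu/m .$$
Finally, the coefficient of $u_0^2$ in the block $VUU$ is $\omega_{u_0}$. So $\theta^3$ divides $\Phi\omega_{u_0}$, and lemma 4.1 applies. ∎

## 5. Uniqueness of Decompositions with Banded Toeplitz Matrix Factors

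We now show that, in the separated version, the solution $s$ determines the whole decomposition.

**Theorem 5.1.** *Consider a system (2), and let $\mathcal T$ and $R$ be given by the separated version of (11). Then $\mathcal T$ has no decomposition (1) with fewer than $R$ terms. Its decompositions with $R$ terms and filters in $\mathcal H^I$ are in bijection with the integer solutions of (2), through (12). All of them are FIR. If (2) has rational coefficients, then $\mathcal T$ is rational and computable from (2), and all these decompositions can be written with rational filters.*

**Proof.** Different solutions give different decompositions, because the $[h_r]$ are the only terms of (12) without $E$-components. In view of proposition 4.3, it remains to show that a decomposition which yields the solution $s$ equals (12).

We first show that a term of $J_j$ has an $E$-component only in mode $j$. Suppose, for instance, that $r\in J_2$ and $a_r^E\ne0$. Exchanging $r$ with a suitable element of $J_1$ gives a pivot set $J_1'$ for mode 1 that contains $r$. Lemma 4.2 in mode 2, with $J_1'$ and $J_3$, provides a pivot set $J_2'$ disjoint from both.

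Lemma 4.2 in mode 1, with $J_2'$ and $J_3$, shows that $\Pi_3c_r$ is a nonzero multiple of some $p_i$. In mode 2, with $J_1$ and $J_3$, it shows that $\Pi_3c_r$ is a nonzero multiple of some $p'_{i'}$. This is impossible, because the two families have different private coordinates. The other pairs of modes are treated in the same way.

The projections in lemma 4.2 therefore do not alter the factors, and the decomposition has the form
$$\sum_r[h_r]+\mathcal A(e+w,e+w',e+w'').$$
Subtracting (12), it suffices to show that $\mathcal A(w,w',w'')=0$ has only the zero solution in admissible vectors with values in $U\oplus V$.

Entries whose second and third indices are private to the first family come only from the first sum. By lemma 3.1(i) and (8), this sum equals $\sum_d\omega_d(x)\otimes d\otimes d$, where $\theta$ divides $\Phi\omega_d$. The same applies to the other two sums. By lemma 2.1(ii) and the independence of the $d^2$, the vectors $\omega_d$ are constant.

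Since $\Phi$ is the identity on $U$, divisibility by $\theta$ gives $\omega_d^U=0$. For anchors in $U$, the block $VUU$ gives $\omega_d^V=0$. For $d=v_r$, consider the entries whose second and third indices are $v_r$ and whose first index is different from $v_r$. They show that $\omega_d$ is a multiple of $v_r$. As $\theta$ does not divide $\Phi v_r$, this multiple is zero. Hence $w=0$, and likewise $w'=w''=0$. ∎

For example, a tensor can have a countably infinite set of minimal decompositions. This cannot happen for unstructured decompositions over $\mathbb R$ or $\mathbb C$, whose solution sets are semialgebraic.

**Corollary 5.2.** *Let $\Omega\subseteq\mathbb N$ be recursively enumerable. There are integers $I,R,L$ and decompositions $D_t$, $t\in\mathbb C$, of the form (1), with the following properties.*

*(i) $D_t$ has $R$ terms. Its filters are polynomials of degree less than $L$, whose coefficients are affine functions of $t$ defined over $\mathbb Q$.*

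*(ii) $D_t$ is minimal for every $t$, and it is unique if and only if $t\notin\Omega$. For real $t$, this also holds if competing decompositions are required to be real, FIR, or both.*

*(iii) If $\Omega$ is not recursive, then no algorithm decides uniqueness of $D_t$ for $t\in\mathbb N$. Moreover, no computable function of $t$ bounds the least bandwidth of a second decomposition with $R$ terms for all $t\in\Omega$.*

**Proof.** With $F$ as in (3), consider the system
$$\sigma^2=\sigma,\qquad s_0=t\sigma,\qquad(1-\sigma)s=0,\qquad\sigma F(s_0,s)=0.\tag{17}$$
It always has the zero solution, and it has another integer solution exactly when $t\in\Omega$. In the form (2), all $\gamma_i$ vanish and $t$ occurs only in one coefficient $\alpha_{ij}$.

Let $D_t$ be the decomposition given by the zero solution. Its filters are $e_i$ and the images under $\Phi$ of $u_r+v_r$, $p_i$, $p_i'$ and $p_i''$. This proves (i), and theorem 5.1 gives (ii) and the first claim of (iii).

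The existence of a second decomposition within a given bandwidth is a first-order statement about finitely many complex numbers. It is therefore decidable [14]. A computable bound on the bandwidth would make $\Omega$ recursive. ∎

If $\Omega$ is not recursive, then its complement is not recursively enumerable. Hence every sufficient condition for uniqueness that can be confirmed by a finite computation fails for infinitely many unique decompositions $D_t$.

## 6. Symmetric Decompositions and Third-Order Cumulants

In this section the three matrix factors are equal. Consider $I$ sensors that observe a mixture of independent real sources through real filters $h_r$. Assume that each source is an i.i.d. sequence with third cumulant $\kappa_r\ne0$. The third-order cumulants of the observations then form the tensor $\sum_r\kappa_r[h_r]$.

We call source $r$ *identifiable* if the term $\kappa_r[h_r]$ occurs in every mixture that has the same third-order cumulants and no more sources.

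**Theorem 6.1.** *Let $\Omega\subseteq\mathbb N$ be recursively enumerable. For each of the following two properties, there are an integer $R$ and a family of real FIR mixtures, indexed by $t\in\mathbb R$, which has that property.*

*(i) The mixture has at most $R+3$ sources. Its third-order cumulants can be produced by at most $R$ sources if and only if $t\in\Omega$.*

*(ii) The mixture has $R$ sources, and this number is minimal. Its first source is identifiable if and only if $t\notin\Omega$.*

*In each family, the number of sensors, the bound on the filter lengths and the rational numbers $\kappa_r$ are fixed. The filter coefficients are affine functions of $t$ defined over $\mathbb Q$. Competing mixtures may be taken to have either real FIR filters of any length, or real filters in $\mathcal H^I$.*

**Proof.** Use the symmetric version of (11), in which $\mathcal A(w,w,w)=\sum_i\langle w_i;p_i\rangle$. We have
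$$\langle w;p\rangle=\tfrac12[w+p]+\tfrac12[w-p]-[w].$$
By this identity, (11) describes a mixture with at most $R+3$ sources, and (12) describes a mixture with $R$ sources.

For (i), take the system $s_0=t$, $F(s_0,s)=0$. In the form (2), the parameter occurs only in one $\gamma_i$. If $t\in\Omega$, then (12) gives a mixture with $R$ sources. Otherwise proposition 4.3 excludes all decompositions with at most $R$ terms, symmetric or not.

For (ii), take the system (17) with $\sigma$ as first unknown, and take the mixture given by the zero solution. Its first filter is $\Phi(u_1+v_1)$, and it is minimal by proposition 4.3. If $t\notin\Omega$, the same proposition shows that the first term occurs in every decomposition with $R$ terms.

If $t\in\Omega$, take the mixture given by a solution with $\sigma=1$. None of its terms $[h_r]$ equals $[u_1+v_1]$, since $h_1=u_1+x^mv_1$. Its other filters have nonzero $E$-components. So the first source is not identifiable. ∎

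Taking $\Omega$ not recursive shows that neither the minimal number of sources nor the identifiability of a given source can be computed at order three.

## 7. Conclusion

We showed that third-order decompositions with banded block-Toeplitz factors can reproduce the solution set of any Diophantine equation. When the bandwidth of competing decompositions is not bounded, uniqueness is therefore undecidable, even for decompositions that are known to be minimal. Order three is the lowest order at which this happens. At order two, the minimal number of terms is the rank of a polynomial matrix, and a minimal decomposition with two or more terms is never unique.

For third-order cumulants, we obtained the same negative answer for the number of sources and for the identifiability of one source. Hence a bound on the filter lengths, or some other restriction on the model, is needed in any complete identification procedure.

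Our construction uses many channels, and it leaves the single-channel case $I=1$ open. It also leaves open whether uniqueness of a whole symmetric decomposition is decidable, since the three terms that represent $\langle w;p\rangle$ are not unique.
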